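\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bv}{\mathbf{v}_\omega}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large \textbf{On the disappearance of ill-posedness in spatial functional linear regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Functional linear regression is an ill-posed inverse problem for independent or weakly dependent curves. We prove that spatial dependence can make it a direct problem. For Gaussian space-time covariates of Mat\'ern type, we determine the minimax rates of estimation and of prediction at any site, under increasing-domain, fixed-domain and mixed sampling, and we attain them with a weighted smoothing spline. A separable covariance always preserves the ill-posedness. For a non-separable field sampled in a bounded region, and in an explicit range of smoothness, the slope is estimated at the rate of ordinary nonparametric regression and the prediction risk is parametric, with an explicit constant. For smooth enough slopes, the experiment is then asymptotically equivalent to observing the slope function itself in white noise.

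\bigskip

\section{Introduction}

\noindent Let a scalar response $Y_s$ and a curve $X_s\in L^2([0,1])$ be attached to each site $s\in\R^d$, and suppose that
\begin{equation}\label{model}
Y_s=\beta_0+\int_0^1\beta(t)X_s(t)\,dt+\epsilon_s ,
\end{equation}
where the intercept $\beta_0$ and the slope $\beta$ are unknown and $(\epsilon_s)$ is a spatially correlated noise. One realization is observed at $N$ sites.

For independent data, recovering $\beta$ requires inverting the compact covariance operator $\Gamma$ of the curves. If $\Gamma$ has eigenvalues of order $j^{-p}$ and $\beta$ has $m$ derivatives, then under the usual link conditions the optimal rates are $N^{-2m/(2m+p+1)}$ for estimation and $N^{-(2m+p)/(2m+p+1)}$ for prediction (\cite{caiyuan}, \cite{cks}, \cite{hh}). Meister \cite{meister} proved that the experiment is asymptotically equivalent to a white noise inverse problem built on $\Gamma$. The same inversion underlies the theory for weakly dependent curves \cite{hk} and for discretely observed curves \cite{yanyao}.

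Model (\ref{model}) was studied by Bouka, Dabo-Niang and Nkiet \cite{bdn}, whose paper is our starting point. They work with bounded mixing fields on the lattice $\{1,\dots,n\}^d$ and use the spline of \cite{cks}, which ignores the dependence. Assuming that $\mathrm{Cov}(X_s(t),X_{s'}(t'))$ is a function of $t-t'$ times a function of $s-s'$, they bound the prediction error at a site far enough from the sample by $O_p(N^{-1/(2m+p+1)})$, where $p=2q+1$ in their notation. Their motivation is geostatistical, and their simulation predicts between grid points. This raises the question of what can be achieved when stations fill a region, and of whether separability is a harmless simplification.

We find that separability decides the nature of the problem. We obtain the minimax rates for a family of Gaussian fields that contains both separable and non-separable models, on irregular sites and with or without a nugget effect. For non-separable fields on a bounded region, under explicit smoothness conditions, we prove that (\ref{model}) is asymptotically equivalent to
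\begin{equation}\label{wn}
dZ(t)=\beta(t)\,dt+T_*^{-1/2}\,dB(t),\qquad t\in[0,1],
\end{equation}
where $B$ is a Brownian motion and $T_*$ is an explicit trace. No operator acts on $\beta$ in (\ref{wn}). In one standard example the rates $N^{-4/7}$ and $N^{-6/7}$, optimal for independent data with the same marginal law, become $N^{-4/5}$ and $N^{-1}$.

The mechanism is the following. A contrast between neighbouring sites obeys the same regression equation as a single site. Under separability, every contrast of curves has covariance proportional to $\Gamma$. In the non-separable models advocated by Stein \cite{stein05}, small spatial features are short-lived, so a local contrast of curves is nearly a white noise in $t$. A scaling of this kind is used in the statistics of stochastic partial differential equations \cite{ar}. To our knowledge, its consequences for functional regression have not been noticed.

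Fixed-domain theory \cite{stein99} has so far dealt with finitely many regression coefficients. Datta and Stein \cite{ds}, who also review earlier work, show that a scalar slope can be estimated by local differencing when the covariate is less than $d/2$ degrees smoother than the noise, and cannot be estimated when it is more than $d/2$ degrees smoother. Minimax rates for a scalar slope are studied in \cite{huang}. The consistency threshold below is the one of \cite{ds}. What happens to the ill-posedness has no scalar counterpart.

Section 2 defines the estimator. Section 3 contains the assumptions and the results, Section 4 an example, and Section 5 the proofs.

\section{Weighted smoothing splines estimation of the slope}

\noindent We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1])$. We put $\|u\|_\Gamma^2=\langle\Gamma u,u\rangle$ and $\|u\|_m^2=\|u\|^2+\|u^{(m)}\|^2$, and $A$ denotes the operator of the quadratic form $\|\cdot\|_m^2$. The data are $(X_{s_i},Y_{s_i})$, $i=1,\dots,N$, with fully observed curves. Let $\mathbf Y=(Y_{s_i})_i$ and $\mathbf Xu=(\langle u,X_{s_i}\rangle)_i$.

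Given a positive definite working covariance matrix $V$ for the noise, define the symmetric matrix $W$ by
\[
\bz^TW\bz=\min_{x\in\R}\,(\bz-x\mathbf 1)^TV^{-1}(\bz-x\mathbf 1),\qquad \mathbf 1=(1,\dots,1)^T .
\]
Then $W\mathbf 1=0$, which removes the intercept. For a fixed constant $\rho>0$, the minimizer of $(\mathbf Y-\mathbf Xu)^TW(\mathbf Y-\mathbf Xu)+\rho\|u\|_m^2$ is
\[
\widetilde\beta=G\,\mathbf X^*W\mathbf Y,\qquad G=(H+\rho A)^{-1},\qquad H=\mathbf X^*W\mathbf X .
\]
This is a weighted and undersmoothed version of the spline of \cite{cks}, and we now truncate it.

Fix an integer $R\ge m$. Let $(\phi_j)_{j\ge1}$ be an orthonormal basis of $L^2([0,1])$ that diagonalizes $\|\cdot\|_R^2$, ordered by increasing eigenvalue. Write $u_j=\langle u,\phi_j\rangle$, and let $P_k$ be the projection onto $S_k=\mathrm{span}(\phi_1,\dots,\phi_k)$. The estimator is
\[
\widehat\beta=P_{\widehat J}\,\widetilde\beta,\qquad
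\widehat J=\min\Big\{k\in\{1,2,4,8,\dots\}:\ \sum_{j\le k}\langle\phi_j,G\phi_j\rangle\ge k^{-2m}\Big\}.
\]
It uses no model for the covariance of $X$. In particular, one need not know whether that covariance is separable.

\section{Assumptions and main results}

\noindent The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d,m,M,\rho,R$ and on the exponents and constants in the assumptions, but not on $N$, $L$, $h$, $\sigma$ or the sites. We write $x\asymp y$ for $cy\le x\le Cy$. For matrices and operators, $\preceq$ and $\asymp$ refer to quadratic forms. For $\omega\in\R^d$ we put $[\omega]=\max(1,|\omega|)$.

\subsection{Assumptions}

\begin{assumption}\label{a1}
$\beta$ belongs to $\mathcal B=\{u:\|u\|_m\le M\}$, where $m\ge1$ is an integer.
\end{assumption}

\begin{assumption}\label{a2}
For some $0<h\le1\le L$, the sites lie in $[0,L]^d$, their mutual distances are at least $h$, and $N\ge c(L/h)^d$.
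\end{assumption}

\noindent Thus $N\asymp(L/h)^d$. The lattice of \cite{bdn} is the case $h=1$, $L=n$, and fixed-domain sampling is the case $L=1$. The sites may be irregular and may leave large holes.

\begin{assumption}\label{a3}
$(X_s(t))$ is a centered stationary Gaussian field with covariance $\iint e^{\mathrm i(\omega\cdot s+\tau t)}f(\omega,\tau)\,d\omega\,d\tau$ at lag $(s,t)$, where
\[
f(\omega,\tau)\asymp f_0(\omega,\tau):=[\omega]^{-2\nu-d}\Big(1+\frac{|\tau|}{[\omega]^\kappa}\Big)^{-b},\qquad b>1,\quad 0\le\kappa<2\nu .
\]
\end{assumption}

\noindent The constraints on $b$ and $\kappa$ make the variance finite. The exponent $\nu$ is the spatial smoothness of $s\mapsto\langle u,X_s\rangle$, and $\kappa$ measures the space-time interaction. Separable Mat\'ern models have $\kappa=0$, and the isotropic Mat\'ern field on $\R^{d+1}$ has $\kappa=1$. The families of \cite{stein05} and \cite{demf} are covered; the stochastic heat equation has $\kappa=2$.

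\begin{assumption}\label{a4}
The noise is independent of $X$. It is the sum of a centered stationary Gaussian field with spectral density $g(\omega)\asymp[\omega]^{-a}$, where $a=2\mu+d$ and $\mu>0$, and of independent $\mathcal N(0,\sigma^2)$ variables, where $0\le\sigma\le1$.
\end{assumption}

\noindent Let $\Sigma$ be the covariance matrix of $(\epsilon_{s_i})_i$, and put $\gamma=d+2\mu-2\nu$.

\begin{assumption}\label{a5}
$\gamma<2md$, $V\asymp\Sigma$ and $R\ge b/2$.
\end{assumption}

\noindent For $V$ one may take a Mat\'ern covariance with the right smoothness and a nugget of the right order; its range and variance may be wrong. The bound on $\gamma$ excludes noise that is far smoother than the signal. Some such bound is needed, since the estimation risk is never below $cN^{-2m}$ (see Section \ref{s52}).

The last assumption is used only for the exact results. It holds for the isotropic Mat\'ern field and for the non-separable models of \cite{demf}.

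\begin{assumption}\label{a6}
$\kappa>0$ and $|f(\omega,\tau)-f(\omega,0)|\le Cf(\omega,0)\,|\tau|/[\omega]^\kappa$.
\end{assumption}

\subsection{The results}

\noindent Put $r=\min\{1/h,(\sigma^2h^d)^{-1/a}\}\ge1$. This is the highest spatial frequency resolved by the responses. Define
\[
I_j=L^d\int_{\R^d}f_0(\omega,j)\min([\omega],r)^a\,d\omega,\qquad
\lambda_j=\int_{\R^d}f_0(\omega,j)\,d\omega .
\]
We shall see that $I_j$ is of the order of the Fisher information on $\beta_j$, and $\lambda_j$ of the order of the $j$-th eigenvalue of $\Gamma$. The role of the sample size is played by
\[
T:=I_1\asymp L^d\times
\begin{cases}
r^\gamma&\text{if }\gamma>0,\\
\log 2r&\text{if }\gamma=0,\\
1&\text{if }\gamma<0.
\end{cases}
\]
Let $J$ be the largest integer $j\ge1$ with $j^{2m+1}\le I_j$, or $J=1$ if there is none.

We consider the minimax risks
\[
\mathcal R_{\rm est}=\inf_{\check\beta}\sup\E\|\check\beta-\beta\|^2,\qquad
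\mathcal R_\Gamma=\inf_{\check\beta}\sup\E\|\check\beta-\beta\|_\Gamma^2,
\]
\[
\mathcal R(s_0)=\inf_{\check y}\sup\E\big(\check y-\langle\beta,X_{s_0}\rangle\big)^2 .
\]
The suprema are over $\beta\in\mathcal B$ and $\beta_0\in\R$. The estimator $\check\beta$ is any function of the data, and $\check y$ is any function of the data and of $X_{s_0}$. Both may use the true covariances.

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a5} there is a constant $N_0$ such that, for $N\ge N_0$ and every $s_0\in\R^d$,
\[
\mathcal R_{\rm est}\asymp J^{-2m},\qquad
\mathcal R_\Gamma\asymp\mathcal R(s_0)\asymp\sum_{j\le J}\frac{\lambda_j}{I_j}.
\]
The estimator $\widehat\beta$ and the predictor $\langle\widehat\beta,X_{s_0}\rangle$ attain these orders.
\end{thm}

\noindent We assume $N\ge N_0$ from now on. Let $p=\min(b,2\nu/\kappa)$, with $p=b$ if $\kappa=0$. Then $\lambda_j\asymp j^{-p}$ whenever $\kappa b\ne2\nu$.

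\begin{cor}\label{c1}
Let Assumptions \ref{a1}--\ref{a5} hold.
\begin{enumerate}
\item[(i)] If $L=1$, the risks tend to zero as $N\to\infty$ if and only if $\gamma\ge0$, that is, $\nu\le\mu+d/2$.
\item[(ii)] If $\kappa=0$, or if $h=1$ and $\kappa b\neq2\nu$, then
\[
\mathcal R_{\rm est}\asymp T^{-\frac{2m}{2m+p+1}},\qquad \mathcal R(s_0)\asymp T^{-\frac{2m+p}{2m+p+1}}.
\]
\item[(iii)] If $L=1$, $\kappa>0$ and $0\le\gamma\le(2m+1)\kappa$, then
\[
\mathcal R_{\rm est}\asymp T^{-\frac{2m}{2m+1}},\qquad \mathcal R(s_0)\asymp T^{-1}.
\]
\item[(iv)] If $\gamma>0$ and $\kappa b\ne2\nu$, then for all $L$, $h$ and $\sigma$,
\[
\mathcal R_{\rm est}\asymp T^{-\frac{2m}{2m+1}}+(Tr^{\kappa p})^{-\frac{2m}{2m+p+1}},\qquad
\mathcal R(s_0)\asymp T^{-1}+(Tr^{\kappa p})^{-\frac{2m+p}{2m+p+1}}.
\]
\end{enumerate}
\end{cor}

\noindent By (ii), either separability or lattice sampling keeps the problem as ill-posed as for independent data. In (iii) the exponent $p$ has disappeared. Part (iv) describes the transition and shows that the limit $(2m+1)\kappa$ is sharp for estimation.

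The next theorem shows that the phenomenon concerns the whole experiment. Put
\[
T_*=\tr(\Sigma^{-1}\Psi_*),\qquad
(\Psi_*)_{ik}=2\pi\int e^{\mathrm i\omega\cdot(s_i-s_k)}f(\omega,0)\,d\omega .
\]
When the covariance of $X$ is integrable in time, $\Psi_*$ is its integral over all time lags. We shall see that $T_*\asymp T$.

\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a6} hold with $L=1$, $\gamma\ge0$ and
\[
m>\max\Big(1,\ \frac\gamma d,\ \frac{3\gamma}{4\kappa}\Big).
\]
Suppose that $\beta_0$ and the covariances are known. Then the Le Cam distance between the experiment given by $(X_{s_i},Y_{s_i})_{i\le N}$ and the experiment (\ref{wn}), both indexed by $\beta\in\mathcal B$, tends to zero as $N\to\infty$.
\end{thm}

\noindent Hence every procedure for (\ref{wn}) has a counterpart for (\ref{model}) with the same asymptotic risk under bounded losses, and conversely. This covers tests and confidence sets, as it does in ordinary nonparametric regression \cite{bl}.

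We finally turn to prediction at a non-visited site. Bars denote sample means.

\begin{thm}\label{t3}
Let Assumptions \ref{a1}--\ref{a5} hold.
\begin{enumerate}
\item[(i)] Suppose also Assumption \ref{a6}, $L=1$ and $0\le\gamma\le(2m+1)\kappa$. Then, as $N\to\infty$ and uniformly in $s_0\in\R^d$,
\[
\mathcal R(s_0)=(1+o(1))\,\frac{\mathrm{Var}\,X_0(0)}{\tr(\Sigma^{-1}\Psi_*)} .
\]
If $V=\Sigma$ and $\rho\le M^{-2}$, then $\langle\widehat\beta,X_{s_0}\rangle$ attains this constant.
\item[(ii)] For every $s_0$, the mean squared error of $\overline Y+\langle\widehat\beta,X_{s_0}-\overline X\rangle$ as a predictor of $\beta_0+\langle\beta,X_{s_0}\rangle$ is at most $C(L^{-d}+\mathcal R(s_0))$.
\item[(iii)] Let $s_0$ be at distance at least $h$ from the sites. Let $(\alpha_i)$ be the ordinary kriging weights of the noise, which minimize $v=\E(\epsilon_{s_0}-\sum_i\alpha_i\epsilon_{s_i})^2$ subject to $\sum_i\alpha_i=1$. Put
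\[
\widehat Y_{s_0}=\langle\widehat\beta,X_{s_0}\rangle+\sum_i\alpha_i\big(Y_{s_i}-\langle\widehat\beta,X_{s_i}\rangle\big).
\]
Then $\E(\widehat Y_{s_0}-Y_{s_0})^2=(1+o(1))\,v$ as $T\to\infty$, uniformly in $s_0$ and $\beta\in\mathcal B$.
\end{enumerate}
\end{thm}

\noindent Part (ii) concerns the target of \cite{bdn}; the term $L^{-d}$ comes from the intercept. On the lattice it gives $N^{-(2m+p)/(2m+p+1)}$ at every site, against $N^{-1/(2m+p+1)}$ in \cite{bdn}, although our fields are Gaussian and theirs are bounded. Part (iii) says that the response itself is predicted asymptotically as well as by ordinary kriging with $\beta$ known.

\section{An example}

\noindent Take $d=2$, $m=2$, sites in the unit square, and a Mat\'ern noise with $\mu=1$. We compare two covariate fields whose curves are Ornstein--Uhlenbeck processes, so that $p=2$.

\medskip

\noindent\textbf{Case A:} the covariance is $e^{-|t|}$ times a spatial Mat\'ern correlation of smoothness $1$. Here $\nu=1$, $\kappa=0$ and $b=2$.

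\noindent\textbf{Case B:} the covariance is $\exp(-\sqrt{|s|^2+t^2})$, whose spectral density is proportional to $(1+|\omega|^2+\tau^2)^{-2}$. Here $\nu=1$, $\kappa=1$ and $b=4$.

\medskip

\noindent The two cases have the same operator $\Gamma$ and the same order of $T$. Corollary \ref{c1} gives the following rates.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
Nugget&Case&$T$&Estimation&Prediction\\ \hline
$\sigma=0$&A&$N$&$N^{-4/7}$&$N^{-6/7}$\\ \cline{2-5}
&B&$N$&$N^{-4/5}$&$N^{-1}$\\ \hline
$\sigma=1$&A&$N^{1/2}$&$N^{-2/7}$&$N^{-3/7}$\\ \cline{2-5}
&B&$N^{1/2}$&$N^{-2/5}$&$N^{-1/2}$\\ \hline
\end{tabular}

\bigskip

\textbf{Table 1:} Minimax rates
\end{center}

\noindent The first row coincides with the rates for independent data. Theorems \ref{t2} and \ref{t3} apply to Case B.

A direct problem need not be an easy one. The diffusion model of \cite{demf} has $\nu=\kappa=b=2$, so that $\gamma=0$ with the same noise. It is again equivalent to (\ref{wn}), but with $T_*\asymp\log N$.

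\section*{Conclusion}

\noindent For spatial data, the degree of ill-posedness of functional regression is determined by the local contrasts of the curves, and it can be zero. A separable model hides this effect. Our results have several limits. The gain comes from fine differences between neighbouring curves, and we have not treated curves that are discretized or measured with error. The estimator needs $m$, the smoothness of the noise and the order of the nugget. The range $\gamma\ge2md$ is not covered, and we do not claim that the condition on $m$ in Theorem \ref{t2} is sharp.

\section{Proofs}

\subsection{Some useful lemmas}

\noindent The eigenvalues associated with $(\phi_j)$ are of order $j^{2R}$ \cite{utreras}. By interpolation,
\begin{equation}\label{scale}
\|u\|^2_{H^\ell([0,1])}\asymp\sum_jj^{2\ell}u_j^2\qquad\text{for real }0\le\ell\le R .
\end{equation}
There is one extension operator that is bounded from $H^\ell([0,1])$ to $H^\ell(\R)$ for all these $\ell$, and extension by zero is bounded for $\ell<1/2$. For these facts see \cite[Chapter 1]{lm}.

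We write $\widehat u(\tau)=\int e^{\mathrm i\tau t}u(t)\,dt$, functions on $[0,1]$ being extended by zero. We also put
\[
\bv=(e^{\mathrm i\omega\cdot s_i})_i,\qquad \Psi_j=\int f_0(\omega,j)\,\bv\bv^*\,d\omega,\qquad
\bar\gamma=\max(d,\gamma),\qquad D=T^{d/\bar\gamma}.
\]
Note that $T\ge c$, and that $d/\bar\gamma>1/(2m)$ by Assumption \ref{a5}.

\begin{lem}\label{l1}
For any finite set of sites, the covariance matrix $\Psi(u)$ of $\mathbf Xu$ satisfies $\Psi(u)\asymp\sum_ju_j^2\Psi_j$. In particular, $\|u\|_\Gamma^2\asymp\sum_j\lambda_ju_j^2$.
\end{lem}

\noindent\textit{Proof.} Let $\Lambda\ge1$. By Plancherel's theorem and duality, uniformly in $\Lambda$,
\[
\int\Big(1+\frac{|\tau|}\Lambda\Big)^{-b}|\widehat u(\tau)|^2d\tau\asymp
\sup_\psi\frac{\big(\int_0^1u\psi\big)^2}{\|\psi\|^2_{L^2(\R)}+\Lambda^{-b}\|\psi\|^2_{H^{b/2}(\R)}} .
\]
By restriction and extension, $\R$ may be replaced by $[0,1]$ in the denominator. By (\ref{scale}), the denominator is then of order $\sum_j(1+j/\Lambda)^b\psi_j^2$, so the supremum is of order $\sum_j(1+j/\Lambda)^{-b}u_j^2$. Use this with $\Lambda=[\omega]^\kappa$ in
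\begin{equation}\label{psiu}
\Psi(u)=\iint f(\omega,\tau)\,|\widehat u(\tau)|^2\,\bv\bv^*\,d\tau\,d\omega .
\end{equation}
The last assertion is the case of a single site.\hfill$\Box$

\begin{lem}\label{l2}
\begin{enumerate}
\item[(a)] $c\,h^{-d}r^{-a}\,\Id\preceq\Sigma\preceq Ch^{-d}\,\Id$ and $\Psi_j\preceq CD^{-1}I_j\,\Sigma$. With $r$, $I_j$ and $D$ unchanged, these bounds hold for every finite set of sites with mutual distances at least $h$.
\item[(b)] $\bv^*\Sigma^{-1}\bv\le CL^d\min([\omega],r)^a$.
\item[(c)] $\tr(W\Psi_j)\asymp\tr(\Sigma^{-1}\Psi_j)\asymp I_j$ for $N\ge N_0$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof.} We use two facts about $\bz\in\mathbb C^N$. The first is the large sieve inequality
\begin{equation}\label{sieve}
\int_{|\omega|\le x}|\bz^*\bv|^2d\omega\le C\max(x,1/h)^d\,|\bz|^2 .
\end{equation}
To prove it we may assume $x\ge1/h$. Bounding the indicator of the ball by $Ce^{-|\omega|^2/(2x^2)}$, we get the bound $Cx^d\sum_{i,k}|z_i||z_k|e^{-x^2|s_i-s_k|^2/2}$. The row sums of this Gaussian kernel are bounded because the sites are separated.

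The second fact is the duality of $H^{a/2}(\R^d)$ and $H^{-a/2}(\R^d)$. With $\mathbf F=(F(s_i))_i$, it gives
\begin{equation}\label{dual}
\bz^*\Sigma\bz\asymp\sigma^2|\bz|^2+\sup\big\{|\bz^*\mathbf F|^2:\ \|F\|_{H^{a/2}(\R^d)}\le1\big\}.
\end{equation}

(a) Summing (\ref{sieve}) over dyadic shells gives $\Sigma\preceq Ch^{-d}\Id$, since $a>d$. For the lower bound take $F=\sum_iz_i\chi((\cdot-s_i)/h)$, where $\chi$ is smooth, supported in the open ball of radius $1/2$, and $\chi(0)=1$. Then $\mathbf F=\bz$. The supports are disjoint, so $\|F\|_{H^\ell}^2\le Ch^{d-2\ell}|\bz|^2$ for integer $\ell$, and then for real $\ell\ge0$ by H\"older's inequality. By (\ref{dual}),
\[
\Sigma\succeq c\max(\sigma^2,h^{a-d})\,\Id=c\,h^{-d}r^{-a}\,\Id .
\]

Now fix $j$ and write $f_0(\omega,j)=\varphi([\omega])$. The function $x^{2\nu+d}\varphi(x)$ is nondecreasing, and $\varphi(x)\asymp\varphi(y)$ when $x\asymp y$, uniformly in $j$. With $\Theta(y)=\int_1^yx^{\gamma-1}dx$, polar coordinates give
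\begin{equation}\label{polar}
I_j\asymp L^d\int_1^\infty\varphi(x)\min(x,r)^ax^{d-1}dx,\qquad T\asymp L^d\,\Theta(2r).
\end{equation}
For $x\ge1$ and $y\ge2$ we have $\Theta(xy)=\Theta(x)+x^\gamma\Theta(y)\le Cx^{\bar\gamma}\Theta(y)$. Hence
\begin{equation}\label{Dbound}
D\le C(Lx)^d\,\Theta(2r/x)\qquad(1\le x\le r).
\end{equation}
For such $x$, restrict the integral in (\ref{polar}) to $[x,2r]$ and use the monotonicity. Since $2\nu+\gamma=a$, we get
\[
I_j\ge cL^d\varphi(x)x^{2\nu+d}\int_x^{2r}y^{\gamma-1}dy
=c\,\varphi(x)x^a(Lx)^d\,\Theta(2r/x)\ge cD\,\varphi(x)x^a .
\]
So $f_0(\omega,j)\le CD^{-1}I_j\,g(\omega)$ for $|\omega|\le r$, and these frequencies contribute at most $CD^{-1}I_j\Sigma$ to $\Psi_j$.

For $x\ge r$ we have $\max(x,1/h)\le x/(hr)$. By (\ref{sieve}) and (\ref{polar}), the remaining frequencies contribute a matrix of norm at most
\[
C(hr)^{-d}\sum_{x\in\{r,2r,4r,\dots\}}\varphi(x)x^d\le C(Lr)^{-d}I_j\,h^{-d}r^{-a}.
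\]
By the lower bound on $\Sigma$ and (\ref{Dbound}) with $x=r$, this matrix is also $\preceq CD^{-1}I_j\Sigma$.

\medskip

(b) By (a), $\bv^*\Sigma^{-1}\bv\le CNh^dr^a\le CL^dr^a$. Next let $F(s)=e^{\mathrm i\omega\cdot s}\chi_1(s/L)$, where $\chi_1$ is smooth, compactly supported and equal to $1$ on $[0,1]^d$. Then $\mathbf F=\bv$, and (\ref{dual}) gives
\[
\bv^*\Sigma^{-1}\bv=\sup_{\bz}\frac{|\bz^*\mathbf F|^2}{\bz^*\Sigma\bz}\le C\|F\|^2_{H^{a/2}}\le CL^d[\omega]^a .
\]

(c) Since $W\preceq V^{-1}\preceq C\Sigma^{-1}$, part (b) gives $\tr(W\Psi_j)\le C\tr(\Sigma^{-1}\Psi_j)\le CI_j$. It remains to bound $\tr(W\Psi_j)$ from below.

Let $C_1\ge1$ be a large constant and let $x\ge C_1$. Cut $[0,L]^d$ into $\ell^d$ equal cubes, where $\ell=\lceil L\min(x,r)/C_1\rceil$. Their side is $1/y$, where $y=\ell/L$ satisfies $\min(x,r)/C_1\le y\le2r$. Let $\Pi$ be the orthogonal projection onto the vectors that agree on each cube with a polynomial of degree less than $a/2$. Put $Q=\Id-\Pi$. Then $Q\mathbf 1=0$ and $\mathrm{rank}\,\Pi\le C\ell^d$.

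Since $a/2>d/2$, the Bramble--Hilbert lemma (see \cite{dupont} for fractional orders), Sobolev embedding and scaling give the following. On each cube, the squared uniform distance from $F$ to these polynomials is at most $Cy^{d-a}$ times the squared $H^{a/2}$ seminorm of $F$ on the cube. Each cube contains at most $C(hy)^{-d}$ sites, and the squared seminorms add up to at most $C\|F\|^2_{H^{a/2}}$. Thus $|Q\mathbf F|^2\le Ch^{-d}y^{-a}\|F\|^2_{H^{a/2}}$. Also $\sigma^2\le h^{-d}r^{-a}$, so (\ref{dual}) yields $Q\Sigma Q\preceq Ch^{-d}y^{-a}Q$.

By the Cauchy--Schwarz inequality,
\[
\bz^*\Sigma^{-1}\bz\ge\frac{|Q\bz|^4}{\bz^*Q\Sigma Q\bz}\ge c\,h^dy^a|Q\bz|^2 .
\]
As $Q\mathbf 1=0$ and $V\asymp\Sigma$, it follows that $W\succeq c\,h^dy^aQ$.

On the shell $x\le|\omega|\le2x$, the integral of $|\bv|^2=N$ is at least $c(Lx/h)^d$. Applying (\ref{sieve}) to an orthonormal basis of the range of $\Pi$, we see that the integral of $|\Pi\bv|^2$ is at most $C\ell^d\max(x,1/h)^d$. The ratio of the second integral to the first is at most
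\[
C\big(y\max(h,1/x)\big)^d\le C\big(1/C_1+\max(h/L,1/x)\big)^d ,
\]
with $C$ independent of $C_1$. This is at most $1/2$ if $C_1$ is large and $L/h\ge C_1$. The latter holds for $N\ge N_0$. Therefore
\[
\int_{x\le|\omega|\le2x}\bv^*W\bv\,d\omega\ge cL^dx^d\min(x,r)^a\qquad(x\ge C_1).
\]
Multiply by $\varphi(x)$ and sum over $x=C_1,2C_1,4C_1,\dots$. The range $[1,C_1]$ in (\ref{polar}) contributes at most a constant times the first shell, so $\tr(W\Psi_j)\ge cI_j$.\hfill$\Box$

\bigskip

\noindent Since $f(\omega,0)\asymp f_0(\omega,1)$, part (c) shows that $T_*\asymp T$.

Put $H^0=\mathbf X^*\Sigma^{-1}\mathbf X$, $\bar H=\E H$ and $\bar H^0=\E H^0$. We write $\|u\|_H^2=\langle u,Hu\rangle$, and likewise for the other operators. Lemmas \ref{l1} and \ref{l2} give
\begin{equation}\label{meanH}
\|u\|^2_{\bar H}\asymp\|u\|^2_{\bar H^0}\asymp\sum_jI_ju_j^2\le T\|u\|^2 .
\end{equation}

\begin{lem}\label{l3}
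For each $\eta\in(0,1)$ there is an event $\Omega_\eta$, determined by $X$, with $\p(\Omega_\eta^c)\le C_\eta e^{-c_\eta D}$, on which
\[
\big|\|u\|_H^2-\|u\|_{\bar H}^2\big|\le\eta\big(\|u\|^2_{\bar H}+\rho\|u\|_m^2\big)\qquad\text{for all }u\in H^m([0,1]).
\]
The same holds for $H^0$ and $\bar H^0$.
\end{lem}

\noindent\textit{Proof.} We may assume that $T$ is large; otherwise take $\Omega_\eta$ empty and enlarge $C_\eta$.

For fixed $u$, the variable $\|u\|_H^2$ has the law of $\sum_ie_i\xi_i^2$, where the $\xi_i$ are independent standard normal and the $e_i$ are the eigenvalues of $W^{1/2}\Psi(u)W^{1/2}$. Their sum is $\|u\|_{\bar H}^2$. By Lemma \ref{l1}, Lemma \ref{l2}(a) and (\ref{meanH}),
\begin{equation}\label{dof}
\max_ie_i\le CD^{-1}\|u\|^2_{\bar H}.
\end{equation}
Bernstein's inequality for such sums \cite[Lemma 1]{laurent} bounds the probability that $|\,\|u\|_H^2/\|u\|_{\bar H}^2-1|>t$ by $2\exp(-c_1D\min(t,t^2))$. The $\|\cdot\|_{\bar H}$ unit sphere of a $k$-dimensional subspace $S$ has a $1/4$-net with at most $9^k$ points. Hence
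\[
\p\Big(\sup_{u\in S}\Big|\frac{\|u\|_H^2}{\|u\|_{\bar H}^2}-1\Big|>2t\Big)\le2\cdot9^k\exp\big(-c_1D\min(t,t^2)\big).
\]

Let $t_0=\eta/20$ and $K=\lfloor c_1t_0^2D/5\rfloor$. Apply the last bound to $S_K$ with $t=t_0$. For each $l\ge0$, apply it also to the span of $\{\phi_j:2^lK<j\le2^{l+1}K\}$ with $t=2^l$. The exceptional probabilities add up to at most $C_\eta e^{-c_\eta D}$. Let $\Omega_\eta$ be the complement of the exceptional events.

On $\Omega_\eta$, by (\ref{scale}) and (\ref{meanH}), the remainder $u'=u-P_Ku$ satisfies
\[
\|u'\|_H+\|u'\|_{\bar H}\le C\sum_{l\ge0}(2^lT)^{1/2}(2^lK)^{-m}\|u\|_m\le CT^{1/2}K^{-m}\|u\|_m .
\]
Since $d/\bar\gamma>1/(2m)$, we have $TK^{-2m}\to0$ as $T\to\infty$. So for large $T$,
\[
\big|\|u\|_H-\|u\|_{\bar H}\big|\le2t_0\|u\|_{\bar H}+2t_0\sqrt\rho\,\|u\|_m\le4t_0\big(\|u\|^2_{\bar H}+\rho\|u\|_m^2\big)^{1/2},
\]
which implies the claim. The proof for $H^0$ is the same, with $\Sigma^{-1}$ in place of $W$.\hfill$\Box$

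\bigskip

\noindent Call a positive sequence $(w_j)$ \emph{regular} if it is nonincreasing and $w_j\le2^bw_{2j}$ for all $j$. Constant sequences, $(\lambda_j)$ and $(I_j)$ are regular. By the definition of $J$, every regular sequence satisfies
\begin{equation}\label{Jrel}
I_J\asymp J^{2m+1},\qquad w_JJ^{-2m}\asymp\sum_{J/2\le j\le J}\frac{w_j}{I_j},\qquad
\sum_{j\le CJ}\frac{w_j}{I_j}\asymp\sum_{j\le J}\frac{w_j}{I_j}
\end{equation}
for each fixed $C\ge1$.

\begin{lem}\label{l4}
Let $(w_j)$ be regular. Let $U=(U_j)$ be a centered Gaussian sequence, possibly dependent on $X$, such that $(X,U)$ is independent of the noise. Write $U(u)=\sum_ju_jU_j$, and suppose that $\E\,U(u)^2\le\sum_jw_ju_j^2$ for all $u$.
\begin{enumerate}
\item[(a)] $\sup\E\,U(\widehat\beta-\beta)^2\le C\sum_{j\le J}w_j/I_j$.
\item[(b)] If also $\E U_j^2\ge cw_j$, every function $\check y$ of $(X,U,\mathbf Y)$ satisfies
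\[
\sup\E\big(\check y-U(\beta)\big)^2\ge c\sum_{j\le J}w_j/I_j .
\]
\end{enumerate}
\end{lem}

\noindent\textit{Proof.} (a) Let $\E_\epsilon$ denote expectation given $(X,U)$, and put $\boldsymbol\epsilon=(\epsilon_{s_i})_i$. For $\psi\in L^2([0,1])$ and $z=G\psi$, the normal equations and $W\mathbf 1=0$ give
\[
\langle\widetilde\beta-\beta,\psi\rangle=(\mathbf Xz)^TW\boldsymbol\epsilon-\rho\langle z,\beta\rangle_m .
\]
Since $\|z\|_H^2+\rho\|z\|_m^2=\langle\psi,G\psi\rangle$, we obtain the classical bound (compare \cite{li})
\begin{equation}\label{mse}
\E_\epsilon\langle\widetilde\beta-\beta,\psi\rangle^2\le\max\big(\|W^{1/2}\Sigma W^{1/2}\|,\rho M^2\big)\,\langle\psi,G\psi\rangle .
\end{equation}
Here $\psi$ may depend on $(X,U)$. The maximum is at most $C$, and it is at most $1$ if $V=\Sigma$ and $\rho\le M^{-2}$. Now write
\begin{equation}\label{split}
U(\widehat\beta-\beta)=\Big\langle\widetilde\beta-\beta,\sum_{j\le\widehat J}U_j\phi_j\Big\rangle-\sum_{j>\widehat J}\beta_jU_j .
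\end{equation}

On $\Omega_{1/2}$, the form of $H+\rho A$ is of order $\sum_j(I_j+j^{2m})u_j^2$. Hence
\[
\langle\psi,G\psi\rangle\asymp\sum_j\frac{\psi_j^2}{I_j+j^{2m}} .
\]
By (\ref{Jrel}), the increasing sequence $\sum_{j\le k}\langle\phi_j,G\phi_j\rangle$ is then of order $J^{-2m}$ at $k=J$. It follows that $cJ\le\widehat J\le CJ$ on $\Omega_{1/2}$.

By (\ref{mse}), the first term of (\ref{split}) contributes at most $C\sum_{j\le CJ}\E U_j^2/I_j$ to the mean square on this event. Since $\widehat J$ is a power of two, it takes a bounded number of values $k\asymp J$ there. For each of them,
\[
\E\Big(\sum_{j>k}\beta_jU_j\Big)^2\le\sum_{j>k}w_j\beta_j^2\le Cw_JJ^{-2m}.
\]
By (\ref{Jrel}), both contributions are of the required order.

Outside $\Omega_{1/2}$, use $G\preceq\rho^{-1}A^{-1}$ for the first term and the Cauchy--Schwarz inequality for the second. Both conditional mean squares are at most $C\sum_jj^{-2m}U_j^2$, and this variable has $L^2(\p)$ norm at most $Cw_1$. So this event contributes at most $Cw_1e^{-cD}\le Cw_1/I_1$.

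\medskip

(b) Let $\beta_0=0$ and $\beta\in S_k$. Give $\beta_1,\dots,\beta_k$ independent priors with density $\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$. We take $\delta^2=ck^{-2m-1}$, so that $\beta\in\mathcal B$. Each prior has Fisher information $\pi^2/\delta^2$. Given $(X,U)$, the model is linear and Gaussian, with information matrix $H_k^0=(\langle\phi_j,H^0\phi_l\rangle)_{j,l\le k}$. The multivariate van Trees inequality \cite{gl} bounds the Bayes error matrix from below by the inverse of the sum of these two informations. Applying it conditionally, with $\mathbf U=(U_1,\dots,U_k)^T$, gives
\begin{equation}\label{vt}
\sup\E\big(\check y-U(\beta)\big)^2\ge\E\Big[\mathbf U^T\big(H^0_k+Ck^{2m+1}\Id\big)^{-1}\mathbf U\Big].
\end{equation}

Take $k=J$. On the event $\Omega_{1/2}$ for $H^0$, the matrix to be inverted is $\preceq C\,\mathrm{diag}(I_j)$. The variable $Z=\sum_{j\le J}U_j^2/I_j$ satisfies $\E Z^2\le3(\E Z)^2$. So the right side of (\ref{vt}) is at least
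\[
c\,\E\big[Z\mathbf 1_{\Omega_{1/2}}\big]\ge c\Big(1-\sqrt{3\p(\Omega_{1/2}^c)}\Big)\E Z .
\]
This proves (b) when $T$ exceeds some constant $T_0$.

If $T\le T_0$, take $k=1$. By the Cauchy--Schwarz inequality, the right side of (\ref{vt}) is at least $(\E|U_1|)^2/(\E H_1^0+C)\ge cw_1$. This suffices, because $\sum_{j\le J}w_j/I_j\le w_1J/I_J\le Cw_1$.\hfill$\Box$

\subsection{Proof of Theorem \ref{t1}}\label{s52}

\noindent We apply Lemma \ref{l4} three times.

First let the $U_j$ be independent standard normal variables, independent of everything else. Then $\E\,U(\check\beta-\beta)^2=\E\|\check\beta-\beta\|^2$ for every estimator, and $w_j=1$. This gives $\mathcal R_{\rm est}\asymp\sum_{j\le J}1/I_j\asymp J^{-2m}$.

Next let the $U_j$ be the coefficients of an independent copy of one curve, which gives $\mathcal R_\Gamma$. Finally let them be the coefficients of $X_{s_0}$, which gives $\mathcal R(s_0)$. In both cases Lemma \ref{l1} allows us to take $w_j=C\lambda_j$.\hfill$\Box$

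\medskip

\noindent Take the first choice of $U$ and $k=2N$ in (\ref{vt}). Since $H_k^0$ has rank at most $N$, we get $\mathcal R_{\rm est}\ge cN^{-2m}$ for every $\gamma$, as stated after Assumption \ref{a5}.

\subsection{Proof of Corollary \ref{c1}}

\noindent (i) For $L=1$ we have $r\ge h^{-d/a}\to\infty$. If $\gamma\ge0$, then $T\to\infty$, and $J\to\infty$ because $I_j\ge cTj^{-b}$. All three risks are at most $CJ^{-2m}$. If $\gamma<0$, then $T$ is bounded, and all three risks are at least $c/T$.

\medskip

\noindent (iii) Let $j\le CT^{1/(2m+1)}$. If $\gamma>0$, then $j\le Cr^\kappa$, and the range $[r,2r]$ in (\ref{polar}) gives $I_j\ge cT$. If $\gamma=0$, then $j\le Cr^{\kappa/2}$, and the range $[\sqrt r,2r]$ gives the same bound. Since $J^{2m+1}\asymp I_J\le T$, we conclude that
\begin{equation}\label{flat}
I_j\asymp T\quad(j\le J),\qquad J\asymp T^{1/(2m+1)} .
\end{equation}
It remains to note that $\sum_j\lambda_j\asymp\tr\,\Gamma<\infty$.

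\medskip

\noindent (ii) and (iv). Let $\kappa b\ne2\nu$ and $y\ge1$. Then
\[
\int_y^\infty x^{-2\nu-1}(1+j/x^\kappa)^{-b}dx\asymp y^{-2\nu}(1+j/y^\kappa)^{-p}.
\]
This is clear for $\kappa=0$, and otherwise follows by splitting the integral at $x=j^{1/\kappa}$. Taking $y=1$ gives $\lambda_j\asymp j^{-p}$. Insert $\min(x,r)^a=1+a\int_1^{\min(x,r)}y^{a-1}dy$ in (\ref{polar}) and exchange the integrals. This gives
\[
I_j\asymp L^d\int_1^{2r}y^{\gamma-1}(1+j/y^\kappa)^{-p}dy .
\]
If $\kappa=0$, or if $h=1$ and hence $r=1$, then $I_j\asymp Tj^{-p}$. So $J\asymp T^{1/(2m+p+1)}$ and $\mathcal R(s_0)\asymp J/T$, which proves (ii).

If $\gamma>0$, then $I_j\asymp T(1+j/r^\kappa)^{-p}$. So $J\asymp\min(J_1,J_2)$, where $J_1=T^{1/(2m+1)}$ and $J_2=(Tr^{\kappa p})^{1/(2m+p+1)}$. As $p>1$,
\[
\sum_{j\le J}\frac{\lambda_j}{I_j}\asymp\frac{1+Jr^{-\kappa p}}{T}.
\]
Here $J$ may be replaced by $J_2$, because $J_1\le J_2$ implies $J_2\le r^\kappa$. This proves (iv).\hfill$\Box$

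\subsection{Proof of Theorem \ref{t2}}

\subsubsection{Lemma}

\noindent Put $\mathcal I(\tau)=\int f(\omega,\tau)\,\bv^*\Sigma^{-1}\bv\,d\omega$. By (\ref{psiu}),
\[
\|u\|^2_{\bar H^0}=\int\mathcal I(\tau)|\widehat u(\tau)|^2d\tau,\qquad T_*=2\pi\,\mathcal I(0).
\]
The next lemma says that $\mathcal I$ becomes flat, so that the information becomes a multiple of the identity. The Hilbert--Schmidt norm is written $\|\cdot\|_{HS}$.

\begin{lem}\label{l5}
Let Assumptions \ref{a1}--\ref{a6} hold with $L=1$ and $\gamma\ge0$. Fix $\theta\in(0,1)$ with $\kappa\theta\ne\gamma$, and put $\Delta=\max(T^{-1},r^{-\kappa\theta})$. Then, for all $\tau\in\R$ and $K\ge1$,
\[
\Big|\frac{\mathcal I(\tau)}{\mathcal I(0)}-1\Big|\le C\Delta|\tau|^\theta,\qquad
\E\Big\|\frac{H_K^0}{T_*}-\Id\Big\|_{HS}^2\le C\Big(\frac{K^2}D+K^3\Delta^2\Big).
\]
\end{lem}

\subsubsection{Proofs}

\noindent\textbf{Proof of Lemma \ref{l5}.} By Assumptions \ref{a3} and \ref{a6},
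\[
|f(\omega,\tau)-f(\omega,0)|\le Cf(\omega,0)\min\big(1,|\tau|/[\omega]^\kappa\big)\le C|\tau|^\theta[\omega]^{-2\nu-d-\kappa\theta}.
\]
With Lemma \ref{l2}(b) and $T\ge cr^\gamma$, this gives
\[
|\mathcal I(\tau)-\mathcal I(0)|\le C|\tau|^\theta\max(1,r^{\gamma-\kappa\theta})\le C|\tau|^\theta\,T\Delta ,
\]
which is the first assertion.

Let $u\in S_K$. Since $\theta/2<1/2$, extension by zero and (\ref{scale}) give $\int|\tau|^\theta|\widehat u|^2\le CK^\theta\|u\|^2$. Also $\int|\widehat u|^2=2\pi\|u\|^2$. So the $K\times K$ matrix $\E H_K^0/T_*-\Id$ has operator norm at most $CK^\theta\Delta$, and its squared Hilbert--Schmidt norm is at most $CK^3\Delta^2$.

By (\ref{dof}) for $H^0$ and (\ref{meanH}), the variance of $\|u\|_{H^0}^2$ is at most $CT^2\|u\|^4/D$. By polarization, each entry of $H_K^0/T_*$ has variance at most $C/D$. Summing over the $K^2$ entries completes the proof.\hfill$\Box$

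\bigskip

\noindent\textbf{Proof of Theorem \ref{t2}.} We truncate and then compare two Gaussian covariances, a scheme also used for random design regression in \cite{reiss}. We may take $\beta_0=0$. By the condition on $m$, we can choose $\zeta$, and then $\theta$ as in Lemma \ref{l5}, such that
\[
\frac1{2m}<\zeta<\frac d{2\bar\gamma},\qquad 3\zeta\gamma<2\kappa\theta .
\]
Let $K=\lceil T^\zeta\rceil$. We have $T\to\infty$, $T\le Cr^\gamma\log2r$ and $\zeta<1/2$. Therefore $TK^{-2m}$, $K^2/D$ and $K^3\Delta^2$ all tend to zero.

Replace $\beta$ by $P_K\beta$ in both experiments. The Kullback--Leibler divergences between the old and new laws are $\frac12\|\beta-P_K\beta\|^2_{\bar H^0}$ and $\frac12T_*\|\beta-P_K\beta\|^2$. Both are at most $CTK^{-2m}$ on $\mathcal B$, so it suffices to compare the truncated experiments.

Write $\boldsymbol\beta=(\beta_j)_{j\le K}$. In the white noise experiment, the vector $\mathbf Z=(\int\phi_j\,dZ)_{j\le K}$ is sufficient and has law $\mathcal N(\boldsymbol\beta,T_*^{-1}\Id)$.

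In the regression experiment, the law of the curves does not depend on $\beta$. Put $\delta_N=\|H_K^0/T_*-\Id\|_{HS}$. Given curves with $\delta_N\le1/2$, the matrix $H_K^0$ is invertible. The generalized least squares estimator $\mathbf b$ of $\boldsymbol\beta$ is then conditionally sufficient, with law $\mathcal N(\boldsymbol\beta,(H_K^0)^{-1})$. The Kullback--Leibler divergence between the two normal laws is at most $C\delta_N^2$. Their total variation distance is thus at most $C\delta_N$, for every $\boldsymbol\beta$.

To pass from regression to white noise, treat $\mathbf b$ as $\mathbf Z$ and draw the path from its conditional law given $\mathbf Z$. In the other direction, simulate the curves and draw $\mathbf Y$ from its conditional law given the curves and $\mathbf b=\mathbf Z$. Neither conditional law involves $\beta$. When $\delta_N>1/2$, use an arbitrary output. Both randomizations have total variation error at most
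\[
C\,\E\delta_N+\p(\delta_N>1/2)\le C\,\E\delta_N ,
\]
uniformly in $\beta$. This tends to zero by Lemma \ref{l5}.\hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

\noindent (i) The site $s_0$ may depend on $N$. The law of $X_{s_0}$ does not, and $\E\|X_{s_0}\|^2=\mathrm{Var}\,X_0(0)$. Fix $k$.

By Lemma \ref{l5}, $H_k^0/T_*\to\Id$ in probability. So (\ref{vt}) gives $\liminf T_*\mathcal R(s_0)\ge\E\|P_kX_{s_0}\|^2$. Letting $k\to\infty$ proves the lower bound.

For the upper bound, take $V=\Sigma$ and $\rho\le M^{-2}$. Apply Lemma \ref{l4}(a) to the coefficients of $X_{s_0}-P_kX_{s_0}$, with the regular sequence $w_j=C\lambda_{\max(j,k)}$. By (\ref{flat}),
\begin{equation}\label{tail}
T_*\,\E\langle\widehat\beta-\beta,X_{s_0}-P_kX_{s_0}\rangle^2\le C\Big(k\lambda_k+\sum_{j>k}\lambda_j\Big).
\end{equation}
The right side tends to zero as $k\to\infty$, since $(\lambda_j)$ is summable and nonincreasing.

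We now treat $P_kX_{s_0}$. Fix $\eta\in(0,1/2]$. The matrix $\Sigma^{1/2}(\Sigma^{-1}-W)\Sigma^{1/2}$ is a projection of rank one, so (\ref{dof}) for $H^0$ gives $\bar H\succeq(1-C/D)\bar H^0$. On $\Omega_\eta$ we therefore have
\[
H+\rho A\succeq(1-\eta)(1-C/D)\,\bar H^0 .
\]
Choose a linear extension $\psi\mapsto\psi^e$ from $S_k$ to $H^R(\R)$ with $\|\psi^e\|^2_{L^2(\R)}\le(1+\eta)\|\psi\|^2$. It is obtained by cutting off any extension outside a small neighbourhood of $[0,1]$. By Plancherel's theorem and the Cauchy--Schwarz inequality, for every $u$,
\[
T_*\langle\psi,u\rangle^2\le\|u\|^2_{\bar H^0}\cdot\frac1{2\pi}\int\frac{\mathcal I(0)}{\mathcal I(\tau)}\,|\widehat{\psi^e}(\tau)|^2d\tau .
\]
The ratio $\mathcal I(0)/\mathcal I(\tau)$ tends to $1$ by Lemma \ref{l5}, and it is at most $C(1+|\tau|)^b$ by Assumption \ref{a3}. Since $2R\ge b$, dominated convergence shows that the last factor tends to $\|\psi^e\|^2_{L^2(\R)}$. The convergence is uniform on the unit sphere of the finite-dimensional space $S_k$. Hence, on $\Omega_\eta$ and for $\psi\in S_k$,
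\[
\langle\psi,G\psi\rangle=\sup_u\frac{\langle\psi,u\rangle^2}{\|u\|_H^2+\rho\|u\|_m^2}
\le\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\frac{\|\psi\|^2}{T_*}.
\]

On $\Omega_\eta$ we also have $\widehat J\ge cJ\ge k$ for large $N$, so that $P_k\widehat\beta=P_k\widetilde\beta$. Apply (\ref{mse}) with $\psi=P_kX_{s_0}$. The complement of $\Omega_\eta$ contributes $O(e^{-cD})=o(1/T)$, as in the proof of Lemma \ref{l4}. We obtain
\[
\limsup_{N\to\infty}\ T_*\sup\E\langle\widehat\beta-\beta,P_kX_{s_0}\rangle^2\le\frac{1+\eta}{1-\eta}\,\mathrm{Var}\,X_0(0).
\]
Combine this with (\ref{tail}) by Minkowski's inequality, and let $\eta\to0$ and $k\to\infty$.

\medskip

\noindent (ii) The error is $\overline\epsilon+\langle\widehat\beta-\beta,X_{s_0}-\overline X\rangle$. By Lemma \ref{l2}(a), $\E\,\overline\epsilon^2\le Ch^{-d}/N\le CL^{-d}$. Since $\E\langle u,X_{s_0}-\overline X\rangle^2\le4\|u\|_\Gamma^2$, Lemma \ref{l4}(a) applies to the second term with $w_j=C\lambda_j$.

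\medskip

\noindent (iii) With $X'=X_{s_0}-\sum_i\alpha_iX_{s_i}$, we have
\[
\widehat Y_{s_0}-Y_{s_0}=\langle\widehat\beta-\beta,X'\rangle-\Big(\epsilon_{s_0}-\sum_i\alpha_i\epsilon_{s_i}\Big).
\]
The last term has mean square $v$. Apply Lemmas \ref{l1} and \ref{l2}(a) to the sites $s_0,s_1,\dots,s_N$ and the vector $(1,-\alpha_1,\dots,-\alpha_N)$. This gives
\[
\E\langle u,X'\rangle^2\le CvD^{-1}\sum_jI_ju_j^2 .
\]
Lemma \ref{l4}(a) with $w_j=CvI_j/D$ now yields $\E\langle\widehat\beta-\beta,X'\rangle^2\le CvJ/D$. Finally, $J\le CT^{1/(2m+1)}$ and $D\ge cT^{1/(2m)}$, so $J/D\to0$. Minkowski's inequality completes the proof.\hfill$\Box$

\end{document}
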